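\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Emp}{\mathsf{Emp}}
\newcommand{\Rad}{\mathsf{Rad}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\md}{\mathsf{m}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Th}{\widehat{T}}
\newcommand{\Ind}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{Local minimax errors in robust uniform mean estimation\\ and the instance optimality of trimmed means}
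\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can the expectations of all functions in a class be estimated at one given distribution $P$? We study the smallest uniform error that can be guaranteed, with probability $1-\alpha$ and from an $\eps$-contaminated sample of size $n$, by a statistician who is told that the true law is at most $2P$. Assume that $\alpha\le 1/8$ and $\phi:=\eps+\ln(1/\alpha)/n\le 1/2$. For every $P$ and every countable class in $L^1(P)$, we determine this local minimax error up to a factor of order $\ln(1/\phi)$. Its complexity term is the expected supremum of the empirical process, optimized over $L^1(P)$ perturbations of the class. The logarithmic factor cannot be removed in general.

We then show that trimmed means compete with this benchmark at every $P$ without knowing $P$, as long as the fraction to be trimmed is small. If the class has pseudo-dimension $D$ after adding constants and $\phi n\ge D$, they lose a factor $O(\ln(1/\phi))$. For smaller $\phi n$ they lose a polynomial factor, which for some classes is unavoidable up to logarithms. For the mean of a random vector in $\R^d$ and $\phi n\ge d\ln n$, they are optimal up to a universal constant, for every norm and every distribution that has a mean.
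\end{abstract}

\section{Introduction}

Many statistical procedures need the expectations $Pf$ of a whole class $\sF$ of functions at once. If sample means are used, the expected worst-case error is
\[
\Emp_n(\sF,P):=\Ex\sup_{f\in\sF}\Big|\frac1n\sum_{i=1}^nf(X_i)-Pf\Big|,\qquad X_1,\dots,X_n\stackrel{i.i.d.}{\sim}P .
\]
Robust estimators do far better than sample means under heavy tails and outliers, but this quantity usually remains in their error bounds. Is it a feature of the problem, or only of the methods?

\subsection{The trimmed mean and its complexity term}
For $k<n/2$, the trimmed mean $\Th_{n,k}(f)$ discards the $k$ largest and the $k$ smallest values of $f$ on the sample and averages the rest. Oliveira and Resende \cite[Theorem 3.1]{OR}, improving on Minsker \cite{Minsker}, proved the following. Suppose that a fraction $\eps\le1/4$ of the sample is corrupted and that $\ln(1/\alpha)/n$ is small. For a suitable $k$, with probability $1-\alpha$,
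\begin{equation}\label{eq:OR}
\sup_{f\in\sF}|\Th_{n,k}(f)-Pf|\le C\Big(\Emp_n(\sF,P)+\inf_{1\le q\le2}\nu_q\Big(\frac{\ln(3/\alpha)}n\Big)^{1-\frac1q}+\inf_{p\ge1}\nu_p\,\eps^{1-\frac1p}\Big),
\end{equation}
where $\nu_p:=\sup_{f}\|f-Pf\|_{L^p(P)}$. The last two terms are necessary in the worst case. They ask whether the first term is necessary too \cite[Remark 2]{OR}, and observe that this was known only for Gaussian vectors \cite{DL}.

\subsection{This work}
We study this question for each pair $(\sF,P)$ separately. Our benchmark is the \emph{local minimax error} $\Loc(\sF,P)$: the best error available to a statistician who is given $P$ and is promised that the true law $Q$ satisfies $Q\le2P$. The right side of \eqref{eq:OR} grows by at most a constant factor on this neighborhood. A lower bound on $\Loc$ therefore reflects the difficulty of $P$ itself.

Throughout the paper $\sF\subset L^1(P)$ is countable, and
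\begin{equation}\label{eq:standing}
0<\alpha\le\frac18,\qquad \ell:=\ln\frac1\alpha,\qquad \phi:=\eps+\frac\ell n\le\frac12 .
\end{equation}

\subsubsection{The complexity term for arbitrary classes}
Replace each $f$ by a function $g_f$, pay for the change in $L^1(P)$, and optimize:
\begin{equation}\label{eq:Lambda}
\Lambda_n(\sF,P):=\inf_{(g_f)_{f\in\sF}\subset L^1(P)}\Big\{\sup_{f\in\sF}P|f-g_f|+\Emp_n(\{g_f:f\in\sF\},P)\Big\}.
\end{equation}
Theorem \ref{thm:local} shows that $\Loc$ is the sum of $\Lambda_n$ and two one-dimensional terms, up to a factor $O(\ln(1/\phi))$ on $\Lambda_n$. So if \emph{any} estimator is accurate near $P$, then $\sF$ is $L^1$-close to a class whose empirical process is small. Nothing is assumed about moments beyond the first, or about entropy or dimension. The logarithm is necessary up to an iterated logarithm (Proposition \ref{prop:log}).

\subsubsection{Instance optimality of trimmed means}
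The estimator in Theorem \ref{thm:local} uses $P$, whereas the trimmed mean does not. Suppose that $\sF$, with constants added, has pseudo-dimension $D$, and that $\phi$ and $D/n$ are small. Theorem \ref{thm:trim} shows that, at every $P$ and up to logarithms, the error of the trimmed mean is at most
\[
\Big(1+\min\Big\{\frac D{\eps n},\sqrt{\frac D\ell}\Big\}\Big)\Loc(\sF,P).
\]
For some classes no estimator has a better ratio, again up to logarithms (Proposition \ref{prop:adapt}).

\subsubsection{Vector means under arbitrary norms}
For the mean of a random vector in $\R^d$, the logarithmic loss disappears. If $\phi$ is small and $\phi n\ge d\ln n$, the estimator of \cite{OR} has error at most $C\,\Loc(\sF,P)$, with one constant $C$ for all norms and all integrable distributions. Theorem \ref{thm:vector} proves this and identifies the rate.

\subsection{More background}
For a single function, two-point bounds describe the minimax error over convex models. This was shown by Donoho and Liu \cite{DonohoLiu}, Juditsky and Nemirovski \cite{JN} and Polyanskiy and Wu \cite{PW}; the last two papers use sample means of a modified function. Dang, Lee, Song and Valiant \cite{DLSV} prove distribution-by-distribution optimality in dimension one, using alternatives $Q\le2P$. Feldman, McMillan, Sivakumar and Talwar \cite{FMST} use similar neighborhoods for Wasserstein estimation.

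For classes of functions, two-point bounds miss the complexity term. Chen et al.\ \cite{Chen} characterize sample complexity in convex models up to polynomial factors. Hu, Peale and Reingold \cite{HPR} relate a fixed-distribution problem for bounded classes to metric entropy, up to polynomial factors in the accuracy. Choosing one linear statistic for each direction, as in \eqref{eq:Lambda}, is close in spirit to the polyhedral estimates of \cite{JNpoly}.

Upper bounds for general norms appear in \cite{LM,DL,OR}. Bartl and Mendelson \cite{BM} replace $\Emp_n$ by a Gaussian width, assuming $L^4$--$L^2$ equivalence and approximate knowledge of the $L^2(P)$ metric. Aden-Ali et al.\ \cite{Aden} show that, for $\ell_p$ norms and under a covariance assumption alone, the Gaussian width does not always describe the minimax error. Cohen, Kontorovich and Weiss \cite{CKW} prove minimax optimality results for the sample mean of Bernoulli product measures in the supremum norm. We know of no earlier lower bound that nearly matches an upper bound for every class and every distribution.

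\subsection{Organization}
Section \ref{sec:notation} fixes notation. Sections \ref{sec:local}, \ref{sec:trim} and \ref{sec:vector} state the three theorems, which are proved in Section \ref{sec:proofs}. Appendix \ref{app:examples} contains the two examples. Appendix \ref{app:tools} states the classical results (T1)--(T6) that we use.

\section{Notation and terminology}\label{sec:notation}

\subsection{Basics}
The letters $c$ and $C$ denote positive universal constants whose values may change. We write $f^o:=f-Pf$ and $\sF^o:=\{f^o:f\in\sF\}$. Truncation at level $M$ is $\tau_M(u):=\max\{-M,\min\{u,M\}\}$. The empirical measure of a clean sample is $\Ph_n$. With independent uniform signs $\epsilon_i$, we set $\Rad_n(\sG,P):=\Ex\sup_{g\in\sG}|n^{-1}\sum_i\epsilon_ig(X_i)|$.

\subsection{Contamination and estimators}
An \emph{$\eps$-contaminated sample} from $Q$ is a random element $X^\eps_{1:n}$ of $\bX^n$ that differs from some i.i.d.\ sample from $Q$ in at most $\eps n$ coordinates. An \emph{estimator} is a family $(E_f)_{f\in\sF}$ of measurable functions of the sample. It may use an independent random seed, which in lower bounds we regard as part of the data.

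\subsection{Perturbations}
Let $\sH$ be the set of measurable $h$ with $|h|\le1$ and $Ph=0$. The probability measures $Q\le2P$ are exactly the measures $Q_h:=(1+h)P$ with $h\in\sH$. Put
\[
\|h\|_\sF:=\sup_{f\in\sF}|P(hf)|=\sup_{f\in\sF}|Q_hf-Pf| .
\]

\section{The local minimax error}\label{sec:local}

\begin{problem}[Local uniform mean estimation]
Given $\sF$, $P$, $n$, $\eps$ and $\alpha$, find the infimum $\Loc=\Loc(\sF,P)$ of all $r$ for which some estimator satisfies
\[
\Pr\Big\{\sup_{f\in\sF}|E_f(X^\eps_{1:n})-Qf|\le r\Big\}\ge1-\alpha
\]
for every probability measure $Q\le2P$ and every $\eps$-contaminated sample from $Q$.
\end{problem}

Besides $\Lambda_n=\Lambda_n(\sF,P)$, the answer involves two parameters that depend only on the laws of the individual functions:
\begin{align*}
\md(t)&:=\sup\{\|h\|_\sF:\ h\in\sH,\ Ph^2\le t\},\\
\omega(\delta)&:=\sup\{P(w|f^o|):\ f\in\sF,\ 0\le w\le1,\ Pw\le\delta\}.
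\end{align*}
By H\"older's inequality, $\md(t)\le\nu_qt^{1-1/q}$ for $1\le q\le2$, and $\omega(\delta)\le\nu_p\delta^{1-1/p}$ for $p\ge1$. Also $\Lambda_n\le\Emp_n(\sF,P)$. Our three parameters thus refine the three terms in \eqref{eq:OR}.

\begin{theorem}[Proof in \S\ref{sub:lower} and \S\ref{sub:upper}]\label{thm:local}
For every $P$ and every countable $\sF\subset L^1(P)$, under \eqref{eq:standing},
\begin{equation}\label{eq:main}
c\Big(\frac{\Lambda_n}{\ln(1/\phi)}+\md\Big(\frac\ell n\Big)+\omega(\eps)\Big)\le\Loc\le C\Big(\Lambda_n+\md\Big(\frac\ell n\Big)+\omega(\eps)\Big).
\end{equation}
Moreover, for every $\delta\in(0,1/2]$,
\begin{equation}\label{eq:master}
\Lambda_n\le C\big(\Loc\cdot\ln(1/\delta)+\omega(\delta)\big).
\end{equation}
\end{theorem}

If $\nu_p<\infty$ for some $p>1$, optimizing $\delta$ in \eqref{eq:master} replaces $\ln(1/\phi)$ by $\frac{p}{p-1}\ln(2+\nu_p/\Loc)$. At a fixed relative accuracy, or at a fixed contamination level, the loss is therefore bounded independently of $n$ and of the size of the class.

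\begin{remark}
The perturbation in \eqref{eq:Lambda} is needed. Let $P$ be uniform on an orthonormal basis of $\R^d$ with $d\gg n$, and let $\sF$ be dense in the Euclidean unit ball. Then $\Emp_n(\sF,P)$ has order $n^{-1/2}$. On the other hand, $\Lambda_n$ and $\Loc$ are at most $d^{-1/2}$, as the choices $g_f=E_f=Pf$ show.
\end{remark}

The logarithm is needed as well. Nonlinear statistics of the sample can beat every choice of $(g_f)$.

\begin{proposition}[Proof in Appendix \ref{app:log}]\label{prop:log}
Let $\eps=0$ and $\alpha=1/8$. For every large $n$ there are a law $P$ on a finite set and a finite class $\sF$ with
\[
\Loc(\sF,P)\le2\qquad\text{and}\qquad\Lambda_n(\sF,P)\ge\frac{c\ln n}{\ln\ln n}.
\]
\end{proposition}

\section{Instance optimality of trimmed means}\label{sec:trim}

We say that $\sF$ has \emph{dimension at most $D$} if the sets
\[
\{(x,t):f(x)+a>t\},\qquad f\in\sF,\ a\in\R,
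\]
form a class of VC dimension at most $D$. Linear functionals on $\R^d$ have dimension at most $d+1$. Indicators of a class of sets of VC dimension $V\ge1$ have dimension at most $CV$, since by Sauer's lemma they produce at most $(2m+1)(em/V)^V$ patterns on $m\ge V$ points.

\begin{theorem}[Proof in \S\ref{sub:trim}]\label{thm:trim}
There are universal constants $c_0,C_0>0$ such that the following holds under \eqref{eq:standing}. Let $\sF$ be countable and of dimension at most $D$, with $1\le D\le n$. Put
\[
D':=D\ln\frac{en}D,\qquad\kappa:=\phi+\frac{D'}n,\qquad k:=\lceil C_0\kappa n\rceil,
\]
and assume that $\kappa\le c_0$. For every $P$ with $\sF\subset L^1(P)$ and every $\eps$-contaminated sample from $P$, with probability at least $1-\alpha$,
\begin{align}
\sup_{f\in\sF}|\Th_{n,k}(f)-Pf|&\le C\Big(\Lambda_n+\md\Big(\frac\ell n\Big)+\omega(\kappa)\Big)\label{eq:trim1}\\
&\le C\Big(\ln\frac1\phi+\min\Big\{\frac{D'}{\eps n},\sqrt{\frac{D'}\ell}\Big\}\Big)\Loc(\sF,P).\label{eq:trim2}
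\end{align}
In particular, if $\eps n+\ell\ge D$, the error is at most $C\ln(1/\phi)\,\Loc(\sF,P)$.
\end{theorem}

The trimming level depends only on $n$, $\eps$, $\alpha$ and $D$. A single estimator is therefore compared, at each $P$, with the best estimator tailored to that $P$.

\begin{remark}[Necessity of the empirical process]
For these classes, Lemma \ref{lem:emp} and \eqref{eq:main} give, for every $M>0$,
\[
\Emp_n(\tau_M\circ\sF^o,P)\le C\Big(\ln\frac1\phi\cdot\Loc(\sF,P)+\frac{MD'}n\Big).
\]
The left side is the complexity term in the master theorem of \cite{OR}. If $|f|\le1$ on $\sF$ and $M=2$, it equals $\Emp_n(\sF,P)$. So that term is necessary at every $P$, up to the logarithm and the stated remainder.
\end{remark}

The polynomial factor in \eqref{eq:trim2} is the price of not knowing $P$.

\begin{proposition}[Proof in Appendix \ref{app:adapt}]\label{prop:adapt}
Assume \eqref{eq:standing}, and let $V$ be an integer with $\ell\le V\le n$. There is a finite class $\sF$ of indicators, of VC dimension at most $V$, with the following property. For every estimator there is a law $P$ such that, with probability at least $1/2$ on a clean sample,
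\[
\sup_{f\in\sF}|E_f-Pf|\ge\frac V{32n}\ge c\min\Big\{\frac V{\eps n},\sqrt{\frac V\ell}\Big\}\Loc(\sF,P).
\]
\end{proposition}

This is a statement about the worst class of a given dimension. We do not claim that the ratio in \eqref{eq:trim2} is optimal for each individual class.

\section{Vector mean estimation}\label{sec:vector}

Let $\|\cdot\|$ be a norm on $\R^d$, and let $\sF$ be a countable dense subset of its dual unit ball. Let $P$ have mean $\mu_P$. A vector estimator $\widehat\mu$ defines $E_f:=f(\widehat\mu)$, so $\Loc(\sF,P)$ is a lower bound on its local error. The estimator of \cite[Theorem 4.1]{OR} is
\[
\widehat\mu_{n,k}\in\arg\min_{\mu\in\R^d}\ \sup_{f\in\sF}|\Th_{n,k}(f)-f(\mu)| .
\]
Below, $G$ is a standard Gaussian vector in $\R^d$.

\begin{theorem}[Proof in \S\ref{sub:vector}]\label{thm:vector}
Assume \eqref{eq:standing}, and let $P$ be any law on $\R^d$ with a mean. There is a positive semidefinite matrix $\Sigma$, depending only on $P$ and $n$, such that for every norm the quantity $W:=\Ex\|\Sigma^{1/2}G\|/\sqrt n$ satisfies
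\begin{equation}\label{eq:width}
\Loc\ge cW\qquad\text{and}\qquad\Lambda_n\le C\Big(W+\omega\Big(\frac{d\ln(ed)}n\Big)\Big).
\end{equation}
Suppose in addition that $\eps n+\ell\ge d\ln n$ and $\phi\le c$. Choose $k$ as in Theorem \ref{thm:trim}, with $D=d+1$. Then, for every $\eps$-contaminated sample from $P$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:vector}
\|\widehat\mu_{n,k}-\mu_P\|\le C\Big(W+\md\Big(\frac\ell n\Big)+\omega(\eps)\Big)\le C\,\Loc(\sF,P).
\end{equation}
In this regime $\Loc$ equals $W+\md(\ell/n)+\omega(\eps)$ up to universal constants.
\end{theorem}

The matrix $\Sigma$ is a scatter matrix of the kind introduced by Maronna \cite{Maronna}. It exists even when $P$ has no covariance.

\begin{remark}
Suppose that $\|f^o\|_{L^4(P)}\le K\|f^o\|_{L^2(P)}<\infty$ for all linear $f$, and that $n\ge CK^4d\ln(ed)$. Then \eqref{eq:scatter} below and the Cauchy--Schwarz inequality give $\frac12\mathrm{Cov}(P)\preceq\Sigma\preceq\mathrm{Cov}(P)$. So \eqref{eq:width} extends the Gaussian lower bound of \cite{DL} to a neighborhood of every such distribution.
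\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{One-dimensional bounds}
Rescaling $h$ or $w$ in the definitions gives, for $a\ge1$,
\begin{equation}\label{eq:scaling}
\md(at)\le\sqrt a\,\md(t),\qquad\omega(a\delta)\le a\,\omega(\delta),\qquad\omega(\delta+\delta')\le\omega(\delta)+\omega(\delta').
\end{equation}

\begin{lemma}\label{lem:two}
For all $\delta\ge0$, $\md(\delta^2)\le\omega(\delta)\le2\md(\delta)$. Moreover, $\md(\ell/n)\le4\Loc$ and $\omega(\eps)\le4\Loc$. Consequently,
\begin{equation}\label{eq:omega}
\omega(\phi)\le\omega(\eps)+2\md(\ell/n)\le12\Loc,\qquad
\omega(\delta)\le8\Big(1+\min\Big\{\frac\delta\eps,\sqrt{\frac{\delta n}\ell}\Big\}\Big)\Loc .
\end{equation}
\end{lemma}

\begin{proof}
If $h\in\sH$ and $Ph^2\le\delta^2$, then $P|h|\le\delta$ and $|P(hf)|\le P(|h||f^o|)\le\omega(\delta)$. Conversely, take $f$ and $w$ as in the definition of $\omega(\delta)$, and set $h:=\frac12(w\sign f^o)^o$. Then
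\begin{equation}\label{eq:wtoh}
h\in\sH,\qquad Ph^2\le P|h|\le\delta,\qquad P(hf)=\tfrac12P(w|f^o|).
\end{equation}
This proves the first assertion. Now fix $r>\Loc$ and an estimator with error $r$.

Let $h\in\sH$ with $Ph^2\le\ell/n$. The Hellinger affinity of $P$ and $Q_{h/2}$ is
\[
P\sqrt{1+h/2}\ge1-Ph^2/8\ge e^{-Ph^2/7}.
\]
By Le Cam's inequality, the two error probabilities of any test between them sum to at least $\frac12e^{-2\ell/7}>\frac12\alpha^{1/3}\ge2\alpha$. The events on which the estimator succeeds for $P$ and for $Q_{h/2}$ must therefore intersect. Hence $\|h\|_\sF\le4r$.

Next let $h\in\sH$ with $P|h|\le\eps$. The total variation distance between $P$ and $Q_h$ is at most $\eps/2$. Couple samples from the two laws optimally in each coordinate. By Markov's inequality, they differ in at most $\eps n$ places with probability at least $1/2$. On that event, let the adversary replace the $P$-sample by the $Q_h$-sample. Since $2\alpha<1/2$, the estimator succeeds for both laws on some common input. Hence $\|h\|_\sF\le2r$, and \eqref{eq:wtoh} gives $\omega(\eps)\le4r$.

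Finally, \eqref{eq:omega} follows from \eqref{eq:scaling}.
\end{proof}

From now on we assume $0<\omega(1)<\infty$. Otherwise either every $f$ is almost surely constant or $\Loc=\md(\ell/n)=\infty$, and the theorems are trivial.

\subsection{Duality and averaging: the lower bound in Theorem \ref{thm:local}}\label{sub:lower}

Call a random element $H$ of $\sH$ \emph{$N$-light} if it takes finitely many values and
\begin{equation}\label{eq:light}
\Ex\exp\{N\,P(H\psi)\}\le2\exp\{N\,P\psi^2\}\qquad\text{for all measurable }\psi\text{ with }|\psi|\le1 .
\end{equation}
In each fixed direction, such a perturbation is no larger than the sampling error of $N$ observations.

The proof uses two lemmata. The first produces a light $H$ for which $\Ex\|H\|_\sF$ has order $\Lambda_N$. This $H$ need not be a hard prior. The second shows that an accurate estimator lets us shrink $\Ex PH^2$ by a constant factor, while $\Ex\|H\|_\sF$ drops by at most twice its error. After logarithmically many steps, Lemma \ref{lem:two} applies. The shrinking step uses the information bound on selection bias of Russo and Zou \cite{RZ}. Iterations over scales of a similar kind occur in work on the duality of metric entropy \cite{AMS}.

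\begin{lemma}[Duality lemma]\label{lem:dual}
If $\sF$ is finite, there is an $N$-light $H$ with $\Ex\|H\|_\sF\ge\frac12\Lambda_N(\sF,P)$.
\end{lemma}

\begin{proof}
The expression minimized in \eqref{eq:Lambda}, at sample size $N$, is the maximum of
\[
\sum_{f\in\sF}P\big(a_f(f-g_f)\big)+\sum_{f\in\sF}\Ex\big[b_f\,(\Ph_N-P)g_f\big]
\]
over $a_f\in L^\infty(P)$ with $\sum_f\|a_f\|_\infty\le1$ and $b_f\in L^\infty(P^N)$ with $\sum_f|b_f|\le1$. These pairs $(a,b)$ form a convex weak$^*$ compact set. The expression is affine and continuous in $(a,b)$ and in $g$ separately. By (T5) we may exchange the infimum and the maximum.

The infimum over $g$ is $-\infty$ unless the terms in $g$ cancel. Hence there is a pair $(a,b)$ with
\[
\sum_fP(a_ff)=\Lambda_N,\qquad P(a_f\psi)=\Ex\big[b_f\,(\Ph_N-P)\psi\big]\quad(f\in\sF,\ \psi\in L^1(P)).
\]
Taking $\psi=1$ shows that $Pa_f=0$. Put $p_f:=\frac12(\|a_f\|_\infty+\Ex|b_f|)$, so that $\sum_fp_f\le1$. Let $H$ equal $a_f/(2p_f)$ with probability $p_f$, and $0$ with the remaining probability. Then $H\in\sH$ and $\Ex\|H\|_\sF\ge\Lambda_N/2$.

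It remains to check \eqref{eq:light}. Let $Z:=N(\Ph_N-P)\psi$ and $\Phi(u):=\cosh u-1$. This function is even and convex, with $\Phi(0)=0$. Since $\Ex|b_f|\le2p_f$, Jensen's inequality gives
\[
\Ex\,\Phi\big(NP(H\psi)\big)=\sum_fp_f\,\Phi\Big(\frac{\Ex[b_fZ]}{2p_f}\Big)\le\frac12\sum_f\Ex\big[|b_f|\Phi(Z)\big]\le\Ex\,\Phi(Z).
\]
The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\Ex\cosh Z\le e^{NP\psi^2}$. Now use $e^u\le2\cosh u$.
\end{proof}

\begin{lemma}[Averaging lemma]\label{lem:avg}
Let $\sF$ be finite and $r>\Loc(\sF,P)$. If $H$ is $N$-light, there is an $N$-light $H'$ with
\[
\Ex\|H'\|_\sF\ge\Ex\|H\|_\sF-2r\qquad\text{and}\qquad\Ex PH'^2\le\frac4N\big(n\,\Ex PH^2+\ln8\big).
\]
\end{lemma}

\begin{proof}
Fix an estimator with error $r$. Given $H$, draw $X_{1:n}$ from $Q_H^n$ \emph{conditioned on the event that the estimator succeeds for $Q_H$}. Let $U=(\hat f,\hat s)\in\sF\times\{-1,1\}$ maximize $s\,(E_f(X_{1:n})-Pf)$. Define
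\[
H':=\Ex[H\mid U].
\]
Then $H'$ takes finitely many values in $\sH$, and it is $N$-light by Jensen's inequality.

Each $E_f-Pf$ is within $r$ of $P(Hf)$, so $\hat s\,P(H\hat f)\ge\|H\|_\sF-2r$. Therefore
\[
\Ex\|H'\|_\sF\ge\Ex\big[\hat s\,P(H'\hat f)\big]=\Ex\big[\hat s\,P(H\hat f)\big]\ge\Ex\|H\|_\sF-2r .
\]

Given $H$, the law of $X_{1:n}$ has a density $L\le2\prod_i(1+H(x_i))$ with respect to $P^n$. Its relative entropy with respect to $P^n$ is at most
\[
\ln P^nL^2\le\ln4+n\ln(1+PH^2).
\]
By data processing, the mutual information satisfies $I(H;U)\le\ln4+n\,\Ex PH^2$.

Now put $\psi_U:=H'/2$ and $\Xi(H,U):=NP(H\psi_U)-NP\psi_U^2$. Under the product of the laws of $H$ and $U$, the expectation of $e^\Xi$ is at most $2$, by \eqref{eq:light}. The Donsker--Varadhan inequality thus gives $\Ex\,\Xi\le I(H;U)+\ln2$. Since $\Ex P(HH')=\Ex PH'^2$, the left side equals $\frac N4\Ex PH'^2$.
\end{proof}

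\begin{proof}[Proof of \eqref{eq:master} and of the lower bound in \eqref{eq:main}]
Fix $r>\Loc(\sF,P)$ and $\delta\in(0,1/2]$.

\medskip\noindent\textbf{First step: finite subclasses.}
Let $\sF_0\subset\sF$ be finite, and let $N:=32n$. Take $H_0$ from Lemma \ref{lem:dual} for $\sF_0$, and apply Lemma \ref{lem:avg} repeatedly to obtain $H_1,H_2,\dots$ The numbers $e_j:=\Ex PH_j^2$ satisfy $e_0\le1$ and $e_{j+1}\le e_j/8+(\ln8)/(8n)$. Hence $e_j\le8^{-j}+1/n$.

Take $j:=\lceil\ln(1/\delta)\rceil$ and $t:=\max\{\delta^2,\ell/n\}$, so that $e_j\le2t$. By \eqref{eq:scaling}, $\|h\|_\sF\le\md(t)(1+\sqrt{Ph^2/t})$ for every $h\in\sH$. Together with Lemma \ref{lem:two}, this gives
\[
\tfrac12\Lambda_N(\sF_0,P)-2jr\le\Ex\|H_j\|_{\sF_0}\le3\md(t)\le3\omega(\delta)+12r .
\]
Jensen's inequality gives $n\Emp_n\le N\Emp_N$ for every class, so $\Lambda_n\le32\Lambda_N$. We conclude that
\[
\Lambda_n(\sF_0,P)<B:=C\big(r\ln(1/\delta)+\omega(\delta)\big)\qquad\text{for all finite }\sF_0\subset\sF .
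\]

\noindent\textbf{Second step: the whole class.}
Let finite classes $\sF_m$ increase to $\sF$. Center the functions that witness $\Lambda_n(\sF_m,P)<B$, and use (T1). This gives functions $g^m_f$ with
\[
P|f^o-g_f^m|\le2B\quad(f\in\sF_m),\qquad\Rad_n(\{g^m_f:f\in\sF\},P)\le2B,
\]
where $g_f^m:=0$ for $f\notin\sF_m$.

Let $\pi$ be a probability measure with full support on $\sF$ and $\sum_f\pi(f)P|f^o|<\infty$. The maps $(x,f)\mapsto g_f^m(x)$ are bounded in $L^1(P\otimes\pi)$. By (T6), the Ces\`aro means of a subsequence converge almost everywhere to some $(g_f)$. Convexity and Fatou's lemma give $P|f^o-g_f|\le2B$ for all $f$, and $\Rad_n(\{g_f\},P)\le2B$. Using $g_f+Pf$ in \eqref{eq:Lambda}, we obtain $\Lambda_n\le6B$. This proves \eqref{eq:master}.

The lower bound in \eqref{eq:main} follows by taking $\delta=\phi$ and applying Lemma \ref{lem:two}.
\end{proof}

\subsection{Truncation: the upper bound in Theorem \ref{thm:local}}\label{sub:upper}

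Fix $\lambda>\Lambda_n$, and choose $(g_f)$ for which the expression in \eqref{eq:Lambda} is at most $\lambda$. For $M>0$ put
\[
\psi_f:=\tau_M(f^o),\qquad\gamma_f:=\tau_M(g_f-Pf).
\]
The map $\tau_M$ is $1$-Lipschitz, and $|Pg_f-Pf|\le P|f-g_f|$. So (T1) gives
\begin{equation}\label{eq:gamma}
\sup_fP|\psi_f-\gamma_f|\le\lambda,\qquad\Rad_n(\{\gamma_f\},P)\le4\lambda .
\end{equation}

\begin{lemma}[Truncation lemma]\label{lem:trunc}
Let $\delta\ge\ell/n$ and $M:=2\omega(\delta)/\delta$. For all $f\in\sF$,
\[
P\{|f^o|>M/2\}\le\delta,\qquad P|f^o-\psi_f|\le\omega(\delta),\qquad\|\psi_f\|_{L^2(P)}\sqrt{\ell/n}\le2\md(\ell/n)+2\omega(\delta).
\]
\end{lemma}

\begin{proof}
If the first bound failed, a weight $w$ of mass $\delta$ supported on $\{|f^o|>M/2\}$ would give $P(w|f^o|)>\omega(\delta)$. The second bound follows by taking $w=\Ind\{|f^o|>M\}$.

For the third, put $t:=\ell/n$ and $\sigma:=\|\psi_f\|_{L^2(P)}$. If $\sigma\le M\sqrt t$, then $\sigma\sqrt t\le Mt\le2\omega(\delta)$. Otherwise $h:=\sqrt t\,\psi_f^o/(2\sigma)$ belongs to $\sH$ and has $Ph^2\le t$. Since $\psi_ff^o\ge\psi_f^2$, we get $\md(t)\ge P(hf)\ge\sigma\sqrt t/2$.
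\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:main}]
Take $M:=2\omega(\phi)/\phi$ and
\[
E_f(x_{1:n}):=Pf+\frac1n\sum_{i=1}^n\gamma_f(x_i).
\]
Let $Q\le2P$. Contamination moves $E_f$ by at most $2M\eps\le4\omega(\phi)$. The bias satisfies $|Q\gamma_f-Qf^o|\le2(\lambda+\omega(\phi))$.

Write $P=\frac12(Q+Q')$ with $Q'$ a probability measure, and generate a $P$-sample by choosing between $Q$ and $Q'$ with fair coins. Apply Jensen's inequality first to the signs of the $Q'$-points and then to the coins. This gives $\Rad_n(\cdot,Q)\le2\Rad_n(\cdot,P)$. Hence $\Emp_n(\{\gamma_f\},Q)\le16\lambda$. We also have $Q\gamma_f^2\le4P\psi_f^2+8M\lambda$.

Since $M\ell/n\le2\omega(\phi)$, (T2) and Lemma \ref{lem:trunc} show that, with probability at least $1-\alpha$,
\[
\sup_f|E_f-Qf|\le C\big(\lambda+\md(\ell/n)+\omega(\phi)\big).
\]
Use \eqref{eq:omega} and let $\lambda\downarrow\Lambda_n$.
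\end{proof}

\subsection{Bounds for trimmed means}\label{sub:trim}

\begin{lemma}\label{lem:small}
Let $\sU$ be a countable class of $[0,1]$-valued functions, and let $J\ge1$. Suppose that, for every sample, $\sU$ contains an $\eta$-net in $L^1(\Ph_n)$ of size at most $e^J$. Then
\[
\Ex\sup_{u\in\sU}\Ph_nu\le C\Big(\sup_{u\in\sU}Pu+\eta+\frac Jn\Big).
\]
\end{lemma}

\begin{proof}
Let $Z:=\sup_u\Ph_nu$, and note that $\Ph_nu^2\le Z$. Symmetrization and the sub-Gaussian maximal inequality on the net give $\Ex Z\le\sup_uPu+2\eta+4\sqrt{J\,\Ex Z/n}$. Solve for $\Ex Z$.
\end{proof}

Let $\sF$ have dimension at most $D\le n$, and put $\eta:=D'/n\in[D/n,1]$. Monotone maps do not increase pseudo-dimension. So by (T3), for every $M>0$ and every probability measure $\mu$,
\begin{equation}\label{eq:net}
\{\psi_f/M:f\in\sF\}\text{ contains an $\eta$-net in $L^1(\mu)$ of size at most }e^{CD'}.
\end{equation}

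\begin{lemma}\label{lem:emp}
For such a class and every $M>0$, $\Emp_n(\{\psi_f\},P)\le C(\Lambda_n+MD'/n)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:net} with $\mu=P$, and let $f'$ index the net point assigned to $f$. Write
\[
\psi_f=(\psi_f-\psi_{f'})+(\psi_{f'}-\gamma_{f'})+\gamma_{f'} .
\]
The functions $|\psi_f-\psi_{f'}|/(2M)$ have means at most $\eta$. By \eqref{eq:net}, they contain $C\eta$-nets of size $e^{CD'}$ in every $L^1(\mu)$. The functions $|\psi_{f'}-\gamma_{f'}|/(2M)$ number at most $e^{CD'}$, and their means are at most $\lambda/(2M)$.

For any class $\sG$, $\Emp_n(\sG,P)\le\Ex\sup_g\Ph_n|g|+\sup_gP|g|$. Lemma \ref{lem:small} therefore bounds the contribution of the first two terms by $C(\lambda+M\eta)$. The third contributes at most $8\lambda$, by \eqref{eq:gamma}. Let $\lambda\downarrow\Lambda_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trim}]
Take $M:=2\omega(\kappa)/\kappa$. We pass from trimming to truncation by the counting and bounding scheme of \cite{OR}.

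The functions $u_f:=(2|\psi_f|/M-1)_+$ take values in $[0,1]$ and dominate $\Ind\{|f^o|>M\}$. By Lemma \ref{lem:trunc}, $Pu_f^2\le Pu_f\le\kappa$. Lemma \ref{lem:small}, \eqref{eq:net} and (T2) give $\sup_f\Ph_nu_f\le C_1\kappa$ with probability at least $1-\alpha/2$, where $C_1$ is universal. Put $C_0:=C_1+1$, and choose $c_0$ so small that $k<n/2$.

On this event, for each $f$, at most $k$ points of the contaminated sample have $|f^o|>M$. All of them are trimmed, so $\Th_{n,k}(f)-Pf=\Th_{n,k}(\psi_f)$. Trimming moves the sample mean of $\psi_f$ by at most $4Mk/n$, and contamination moves it by at most $2M\eps$. Therefore
\[
\sup_f\big|\Th_{n,k}(f)-Pf-\Ph_n\psi_f\big|\le\frac{6Mk}n\le C\omega(\kappa).
\]

Next, $|P\psi_f|\le\omega(\kappa)$. By (T2) and Lemmata \ref{lem:trunc} and \ref{lem:emp}, with probability at least $1-\alpha/2$,
\[
\sup_f|(\Ph_n-P)\psi_f|\le C\big(\Lambda_n+\md(\ell/n)+\omega(\kappa)\big).
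\]
This proves \eqref{eq:trim1}. To obtain \eqref{eq:trim2}, use $\omega(\kappa)\le\omega(\phi)+\omega(D'/n)$ together with \eqref{eq:main} and \eqref{eq:omega}.

Finally, suppose that $D\le\phi n$. Then $D'\le\phi n\ln(e/\phi)$, and one of $\eps n$ and $\ell$ is at least $\phi n/2$. So the minimum in \eqref{eq:trim2} is at most $C\ln(1/\phi)$.
\end{proof}

\subsection{Bounds for vector means}\label{sub:vector}

\begin{proof}[Proof of Theorem \ref{thm:vector}]
Assume that $\mu_P=0$, let $X\sim P$, and write $|\cdot|$ for the Euclidean norm. Put $\rho:=n/(A\ln(ed))$, where $A\ge1$ is a universal constant to be chosen.

\medskip\noindent\textbf{First step: the scatter matrix.}
For $s>0$ and $S\succ0$, define
\[
w_S(x):=\min\Big\{1,\frac\rho{x^TS^{-1}x}\Big\},\qquad\Gamma_s(S):=sI+\Ex\big[w_S(X)XX^T\big].
\]
The map $\Gamma_s$ is continuous and preserves the semidefinite order. For large $b$ we have $\Gamma_s(bI)\preceq bI$, because $\Ex\min\{|X|^2,\rho b\}=o(b)$. The iterates of $\Gamma_s$ started at $sI$ therefore increase to a fixed point $S_s$. These fixed points decrease as $s\downarrow0$. Let $\Sigma$ be their limit.

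Fix $s$, and write $S:=S_s$, $w:=w_S$ and $W_s:=\Ex\|S^{1/2}G\|/\sqrt n$. Define
\[
Y(x):=\sqrt{w(x)}\,x,\qquad y(x):=S^{-1/2}Y(x)/\sqrt n .
\]
Then
\begin{equation}\label{eq:scatter}
P(YY^T)=S-sI,\qquad nP(yy^T)\preceq I,\qquad|y|^2\le\frac1{A\ln(ed)},\qquad P\{w<1\}\le\frac d\rho .
\end{equation}
The last bound holds because $n|y|^2=\rho$ on $\{w<1\}$, while $nP|y|^2\le d$. For an i.i.d.\ sample from $P$, let $\widehat B:=\sum_iy(X_i)y(X_i)^T$. By (T4d), $\Ex\|\widehat B\|_{\rm op}\le3$.

\medskip\noindent\textbf{Second step: the bound on $\Lambda_n$.}
Take $g_f:=f\circ Y$ in \eqref{eq:Lambda}. Then
\[
P|f-g_f|\le\omega(d/\rho)\le A\,\omega\big(d\ln(ed)/n\big).
\]
Symmetrize, and replace the signs by Gaussian multipliers at the cost of a factor $\sqrt{\pi/2}$. By (T4a),
\[
\Emp_n(\{g_f\},P)\le\frac C{\sqrt n}\,\Ex\|S^{1/2}\widehat B^{1/2}G\|\le CW_s .
\]
Letting $s\downarrow0$ gives the second inequality in \eqref{eq:width}.

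\medskip\noindent\textbf{Third step: a Gaussian linear model that generates the data.}
Let $\theta$ be a standard Gaussian vector. Independently, take $X_i,X_i'\sim P$ and $\xi_i\sim N(0,1)$, all independent, and put
\[
Z_i:=\langle\theta,y(X_i)\rangle+\xi_i .
\]
Using independent coins, let the $i$th observation be $X_i$ with probability $\frac12(1+\sqrt{w(X_i)}\sign Z_i)$, and $X_i'$ otherwise. Write $\zeta(u):=\Ex\sign(u+\xi_1)$. Given $\theta$, the observations are i.i.d.\ with law $Q_h$, where
\[
h=\tfrac12\big(\sqrt w\,\zeta(\langle\theta,y\rangle)\big)^o\in\sH .
\]
Since $\mu_P=0$, the mean $\mu(\theta)$ of this law satisfies $2\mu(\theta)=P[Y\zeta(\langle\theta,y\rangle)]$.

We claim that $\mu(\theta)$ is nearly linear in $\theta$. Put $a:=\zeta'(0)=\sqrt{2/\pi}$ and $\chi(u):=\zeta(u)-au$. Then $\chi$ is odd, and $|\chi'(u)|\le\min\{1,u^2/2\}$. For $\beta\in(0,1)$, split $\chi=\chi_1+\chi_2$ with $\chi_1:=\chi\circ\tau_\beta$. Let $\Phi_j(\theta):=P[Y\chi_j(\langle\theta,y\rangle)]$. By \eqref{eq:scatter},
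\[
2\mu(\theta)=\frac a{\sqrt n}S^{1/2}\theta+\Phi(\theta),\qquad\Phi(\theta):=\Phi_1(\theta)+\Phi_2(\theta)-\frac{as}{\sqrt n}S^{-1/2}\theta .
\]

The map $\Phi_1$ is odd. Its derivative is $n^{-1/2}S^{1/2}$ times the matrix $nP[\chi_1'(\langle\theta,y\rangle)yy^T]$, whose operator norm is at most $\beta^2/2$. Hence (T4c) and (T4a) give $\Ex\|\Phi_1(\theta)\|\le\beta^2W_s$.

For $\Phi_2$, we use $|\chi_2(u)|\le|u|\Ind\{|u|>\beta\}$, which gives
\[
\Ex|\chi_2(\langle\theta,y\rangle)|\le|y|\,e^{-\beta^2/(2|y|^2)}\le|y|\,(ed)^{-A\beta^2/2}.
\]
Projecting $G$ onto the direction of $y$ shows that $\|Y\|=\sqrt n\|S^{1/2}y\|\le2nW_s|y|$. Since $nP|y|^2\le d$, we obtain $\Ex\|\Phi_2(\theta)\|\le2d(ed)^{-A\beta^2/2}W_s$. This is at most $\beta^2W_s$ when $A$ is large in terms of $\beta$ alone. Using also $S\succeq sI$, we arrive at
\begin{equation}\label{eq:remainder}
\Ex\|\Phi(\theta)\|\le\Delta:=2\beta^2W_s+\sqrt s\,\Ex\|G\| .
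\end{equation}

\noindent\textbf{Fourth step: the lower bound.}
Fix an estimator with error $r>\Loc$. Reveal all the variables $X_i,X_i',Z_i$, the coins and the seed. Given these, $\theta$ is Gaussian with covariance $(I+\widehat B)^{-1}$. Let $\theta'$ be a conditionally independent copy of $\theta$. We consider three events.
\begin{itemize}
\item The estimator succeeds for both $\theta$ and $\theta'$. This has probability at least $3/4$, and it implies $\|\mu(\theta)-\mu(\theta')\|\le2r$.
\item Both $\|\Phi(\theta)\|$ and $\|\Phi(\theta')\|$ are at most $16\Delta$. By \eqref{eq:remainder}, this has probability at least $7/8$.
\item $a\|S^{1/2}(\theta-\theta')\|/\sqrt n\ge c_1W_s$, where $c_1>0$ is universal and does not depend on $A$ or $\beta$. This has probability at least $15/32$. Indeed, $\|\widehat B\|_{\rm op}\le48$ with probability at least $15/16$. In that case $\theta-\theta'$ is conditionally a centered Gaussian vector with covariance at least $I/25$, and (T4a) and (T4b) apply.
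\end{itemize}
Since $15/32>1/4+1/8$, the three events intersect. Thus $4r\ge c_1W_s-32\Delta$. Choose $\beta$ with $64\beta^2\le c_1/2$, then choose $A$, and let $s\downarrow0$. This gives $r\ge c_1W/8$, which completes the proof of \eqref{eq:width}.

\medskip\noindent\textbf{Final step: the trimmed mean estimator.}
Suppose that $d\ln n\le\phi n$ and that $\phi$ is small. Then $d+1\le n$, $\kappa\le C\phi\le c_0$ and $d\ln(ed)/n\le C\phi$. The definition of $\widehat\mu_{n,k}$ and the triangle inequality give
\[
\|\widehat\mu_{n,k}-\mu_P\|\le2\sup_f|\Th_{n,k}(f)-Pf| .
\]
The first inequality in \eqref{eq:vector} now follows from \eqref{eq:trim1}, \eqref{eq:width}, \eqref{eq:scaling} and \eqref{eq:omega}. The second follows from \eqref{eq:width} and Lemma \ref{lem:two}. Inserting the same bound on $\Lambda_n$ into \eqref{eq:main} gives the matching upper bound on $\Loc$.
\end{proof}

\appendix

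\section{The two examples}\label{app:examples}

\subsection{Proof of Proposition \ref{prop:log}}\label{app:log}

The class is indexed by the leaves of a tree of depth $m$. Each level contributes a constant to $\Lambda_n$. However, a perturbation that is too complex to estimate can still be detected, as in uniformity testing \cite{Paninski}. Detecting it at one node singles out all the ancestors of that node, and their contributions can then be estimated.

\medskip\noindent\textbf{Construction.}
Let $L:=Km^5$, where $K$ is a large universal integer. Take $m$ maximal subject to $8L^m\le n$, so that $m\ge c\ln n/\ln\ln n$. Put $d_j:=L^j$, and write $[d]:=\{1,\dots,d\}$.

The nodes at depth $j$ form the set $V_j:=V_{j-1}\times\{-1,1\}^{d_j}$, and $V_0$ consists of the root. For $1\le j\le m$, let
\[
\bX_j:=\big([d_j]\times\{-1,1\}\big)^{V_{j-1}} .
\]
Thus a point $x\in\bX_j$ assigns a \emph{cell} $x_u=(a,s)$ to each node $u\in V_{j-1}$. The law $P$ is uniform on each $\bX_j$, with $P(\bX_j)=4d_j/n$. The remaining mass sits on one extra point, where all our functions vanish.

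For a leaf $v=(\sigma_1,\dots,\sigma_m)$ with ancestors $v_0,\dots,v_m=v$, define
\[
f_v(x):=\frac n{4d_j}\,\sigma_j(a)\,s\qquad\text{if }x\in\bX_j\text{ and }x_{v_{j-1}}=(a,s).
\]
Then $P|f_v|=m$. Let $\sF$ consist of these functions.

\medskip\noindent\textbf{Lower bound on $\Lambda_n$.}
Given a sample from $P$, build a random leaf $v$ level by level. Once $v_{j-1}$ is known, find for each $a\in[d_j]$ the first sample point in $\bX_j$ whose cell at $v_{j-1}$ has the form $(a,s)$, and set $\sigma_j(a):=s$. If there is no such point, use an independent sign.

Each $\sigma_j$ is uniform and independent of the earlier levels. It is also independent of which points lie in which set $\bX_i$, and of all features of the points in $\bX_j$ other than the signs just read. Conditioning on $v$ therefore fixes these signs and changes nothing else.

Each value $a$ occurs $4$ times on average, and occurs at least once with probability $1-(1-4/n)^n$. It follows that
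\[
\Ex[\Ph_n\mid v]=(1+\beta\sign f_v)P,\qquad\beta:=\tfrac14\big(1-(1-4/n)^n\big)\in[\tfrac15,\tfrac14].
\]
Hence, for any choice of functions $(g_v)$,
\[
\Emp_n(\{g_v\},P)\ge\Ex(\Ph_n-P)g_v=\beta\,\Ex P(g_v\sign f_v)\ge\beta m-\sup_vP|f_v-g_v| .
\]
So $\Lambda_n\ge m/5$.

\medskip\noindent\textbf{An estimator with error $2$.}
Let $Q\le2P$. We use a Poisson number of observations with mean $n/2$. This number exceeds $n$ with probability at most $2/n$.

For $u\in V_{j-1}$, the numbers of points of $\bX_j$ in the $2d_j$ cells at $u$ are independent Poisson variables. Their means $\lambda_u(a,s)\in[0,2]$ are the conditional expectations of $dQ/dP$ given $x\in\bX_j$ and $x_u=(a,s)$. The average $\bar\lambda_j$ of these means does not depend on $u$. Let $\Delta_u$ be their variance over the cells. The coordinates $x_u$ are independent under the uniform law on $\bX_j$, so Bessel's inequality gives
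\begin{equation}\label{eq:bessel}
\sum_{u\in V_{j-1}}\Delta_u\le1 .
\end{equation}

Let $Z_u$ be the fraction of empty cells at $u$. Taylor's formula for $e^{-\lambda}$ on $[0,2]$ gives
\[
\Delta_u/15\le\Ex Z_u-e^{-\bar\lambda_j}\le\Delta_u/2 .
\]
Let $\widehat\lambda_j$ be the number of points in $\bX_j$ divided by $2d_j$. \emph{Flag} the node $u$ if $Z_u-e^{-\widehat\lambda_j}\ge1/(30m^2)$.

We have $|V_{j-1}|\le2^{2d_j/L}$. Apply Hoeffding's inequality to each $Z_u$, Chebyshev's inequality to each $\widehat\lambda_j$, and a union bound. For large $K$, with probability at least $1-1/32$, all these variables are within $1/(120m^2)$ of their means. On this event,
\[
u\text{ flagged}\ \Rightarrow\ \Delta_u\ge\frac1{30m^2},\qquad u\text{ not flagged}\ \Rightarrow\ \Delta_u\le\frac1{m^2}.
\]

Now $Qf_v=\sum_{j=1}^m\vartheta(v_j)$, where for $(u,\sigma)\in V_j$
\[
\vartheta(u,\sigma):=\frac1{2d_j}\sum_{a,s}\sigma(a)\,s\,\lambda_u(a,s),\qquad|\vartheta(u,\sigma)|\le\sqrt{\Delta_u}\le1 .
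\]
Replacing the means by the observed counts gives an unbiased estimate $\widehat\vartheta$ with variance at most $1/d_j$. Call a node \emph{marked} if it, or one of its descendants, is flagged. Our estimate of $Qf_v$ is the sum of $\widehat\vartheta(v_j)$ over the marked nodes $v_j$ with $j\ge1$.

By \eqref{eq:bessel}, at most $30m^3$ nodes satisfy $\Delta_u\ge1/(30m^2)$. These nodes and their ancestors form a deterministic set, with at most $30m^3$ nodes at each depth. On the event above, it contains all marked nodes. By Chebyshev's inequality, $|\widehat\vartheta-\vartheta|\le1/m$ on this whole set, except with probability $\sum_j30m^5/d_j\le1/32$.

Along any path, the marked nodes form an initial segment. A level $j$ with $v_j$ marked contributes an error of at most $1/m$. So does a level with $v_{j-1}$ unmarked, since that node is not flagged. At most one level is of neither kind, and it contributes at most $1$. The total error is at most $2$, with probability at least $7/8$. \qed

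\subsection{Proof of Proposition \ref{prop:adapt}}\label{app:adapt}

The example is in the spirit of \cite{DKRZ}: each law is easy when it is known, but the sample does not identify it.

Take a prime $q\ge4V^2$ and $\bX:=\mathbb F_q^2\cup\{*\}$. For each polynomial $p$ over $\mathbb F_q$ of degree less than $V$, let $A_p\subset\mathbb F_q^2$ be its graph, and let $\sF:=\{\Ind_{A_p}\}$. Two distinct graphs share fewer than $V$ points, so the VC dimension is at most $V$. Put $t:=V/(8n)$ and
\[
P_p:=(1-t)\,\delta_*+t\,\mathrm{Unif}(A_p).
\]

First suppose that $Q\le2P_p$ with $p$ known. For $p'\ne p$ we have $Q(A_{p'})\le2tV/q\le1/n$, and we estimate this probability by $0$. We estimate $Q(A_p)\le2t$ by the observed frequency. Bernstein's inequality and $\ell\le V$ give
\[
\Loc(\sF,P_p)\le C\,\frac{\sqrt{V\ell}+\eps n}n .
\]
This implies the second inequality of the proposition for every $P=P_p$.

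Now fix any estimator, and draw $p$ uniformly at random. For $p\ne p'$ we have $P_p(A_p)-P_{p'}(A_p)\ge t/2$. So a given output has error less than $t/4$ for at most one $p$.

With probability at least $7/8$, fewer than $V$ observations differ from $*$. In that case the posterior of $p$ is uniform on at least $q$ polynomials. The probability that the error is less than $t/4=V/(32n)$ is therefore at most $1/8+1/q\le1/2$. The same bound holds for some fixed $p$. \qed

\section{Classical results}\label{app:tools}

All classes below are countable.

\begin{itemize}
\item[(T1)] \emph{Symmetrization and contraction} \cite{LT}. We have $\Emp_n(\sG,P)\le2\Rad_n(\sG,P)$, $\Rad_n(\sG^o,P)\le2\Emp_n(\sG,P)$ and $\Rad_n(\tau_M\circ\sG,P)\le2\Rad_n(\sG,P)$.

\item[(T2)] \emph{Bousquet's inequality} \cite{Bousquet}. Suppose that $|g|\le b$ and $Pg^2\le\sigma^2$ for all $g\in\sG$. For $x>0$, with probability at least $1-e^{-x}$,
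\[
\sup_{g\in\sG}|(\Ph_n-P)g|\le2\Emp_n(\sG,P)+\sigma\sqrt{2x/n}+Cbx/n .
\]

\item[(T3)] \emph{Haussler's bound} \cite{Haussler}. Let $\sG$ be a class of $[-1,1]$-valued functions of pseudo-dimension at most $D$, where $D\ge1$. For every probability measure $\mu$ and $\eta\in(0,1]$, $\sG$ contains an $\eta$-net in $L^1(\mu)$ of size at most $(C/\eta)^D$.

\item[(T4)] \emph{Gaussian and matrix inequalities.} Let $G,G'$ be independent standard Gaussian vectors, and let $\|\cdot\|$ be any norm on $\R^d$.
\begin{itemize}
\item[(a)] If $0\preceq S\preceq S'$, then $\|S^{1/2}G\|$ is stochastically dominated by $\|S'^{1/2}G\|$ (Anderson's inequality; see \cite{LT}).
\item[(b)] The median of $\|S^{1/2}G\|$ is at least $c\,\Ex\|S^{1/2}G\|$ \cite[Chapter 3]{LT}.
\item[(c)] For Lipschitz $\Phi:\R^d\to\R^d$, $\Ex\|\Phi(G)-\Ex\Phi(G)\|\le\frac\pi2\Ex\|\mathrm D\Phi(G)\,G'\|$ (Maurey and Pisier \cite{Pisier}).
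\item[(d)] For independent $d\times d$ matrices with $0\preceq B_i\preceq bI$, we have $\Ex\|\sum_iB_i\|_{\rm op}\le(e-1)\|\sum_i\Ex B_i\|_{\rm op}+b\ln d$ \cite[Theorem 5.1.1]{Tropp}.
\end{itemize}

\item[(T5)] \emph{The minimax theorem} \cite{Sion}. Let $K$ and $K'$ be convex subsets of topological vector spaces, with $K$ compact. If $F:K\times K'\to\R$ is affine and continuous in each variable separately, then $\inf_{K'}\max_KF=\max_K\inf_{K'}F$.

\item[(T6)] \emph{Koml\'os's theorem} \cite{Komlos}. Every bounded sequence in $L^1$ of a probability space has a subsequence whose Ces\`aro means converge almost surely to an integrable function.
\end{itemize}

\end{document}
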